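# Convolutional Sparse Learning Beyond $1/\varepsilon$: A Hyperparameter-Free Algorithm That Is Nearly Optimal for Every Kernel Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional sparse learning minimizes the sum of a smooth loss, a regularizer accessed through its proximal operator, and $\ell_1$ norms of convolutions. Xu and Huang state a non-ergodic bound of $\mathcal O(1/\varepsilon^2)$ iterations for this problem, and the best general primal-dual methods need $\mathcal O(1/\varepsilon)$. We determine the deterministic oracle complexity, up to logarithmic factors, for every bank of finitely supported kernels. Its dependence on the accuracy is $\varepsilon^{-2/3}$ for the fused LASSO and image total variation, and $\varepsilon^{-1/2}$ and $\varepsilon^{-1/3}$ for one-dimensional total variation of first and second order. One hyperparameter-free algorithm attains all these bounds, with a non-averaged output and without strong convexity. The price is a polynomial amount of extra arithmetic between oracle calls.

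## Introduction

This paper concerns the problem

$$\min_{\beta\in\mathbb R^N}\ P(\beta):=f(\beta)+g(\beta)+\sum_{i=1}^m\|k_i\star\beta\|_1. \tag{1}$$

The signal $\beta$ lives on the periodic grid $\mathbb Z_s^d$, with $N=s^d$. The loss $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, lower semi-continuous and convex. Regularization weights are absorbed into the kernels $k_i$, which are not all zero.

Xu and Huang (2017) apply the iteration of (Condat 2013; Chambolle and Pock 2016) to (1), with step sizes computed from $L$ and $\zeta=(\sum_i\|k_i\|_1^2)^{1/2}$. They state a non-ergodic complexity of $\mathcal O(1/\varepsilon^2)$ and an ergodic one of $\mathcal O(1/\varepsilon)$; see also (Davis 2015). Accelerated methods (Nesterov 2005; Chen, Lan, and Ouyang 2014) need

$$\mathcal O\big(R\sqrt{L/\varepsilon}+MR/\varepsilon\big),\qquad M=\zeta\sqrt{mN}, \tag{2}$$

iterations, where $R$ bounds the distance to a solution. The order $1/\varepsilon$ is also available non-ergodically (Tran-Dinh, Fercoq, and Cevher 2018). It is optimal for worst-case linear operators (Ouyang and Xu 2021), and the faster rates of (Condat, Sadiev, and Richtárik 2026) require a strongly convex dual problem. Cutting-plane methods need about $N\log(1/\varepsilon)$ calls.

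The closest work to ours comes from a question of Guzmán (2015). Euclidean-smooth functions can be minimized over an $\ell_1$ ball at rate $\tilde{\mathcal O}(T^{-3})$. This was shown for quadratics by Ouyang (2026) and in general by Martínez-Rubio et al. (2026) and Loginov et al. (2026), using Steiner-type points (Martínez-Rubio and Guzmán 2026). Combined with smoothing, it suggests the exponent $2/3$ for the single kernel $[1]$. Bullins et al. (2026) bound the complexity of Lipschitz minimization over general sets by a sequential fat-shattering dimension, with an exponential-time strategy. These results do not give the complexity of (1) for general kernels, and their lower bounds do not concern proximal oracles.

Our contributions are:

1. We introduce the **kernel profile**, a sequence determined by the kernels, and evaluate it for the standard models.
2. We give a deterministic, **hyperparameter-free** algorithm whose non-ergodic complexity is governed by the profile. Up to logarithms, it is never worse than (2) or than cutting planes, and it can be polynomially better than both.
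3. We prove a **matching lower bound for every finitely supported kernel bank**, against all deterministic methods with gradient and proximal oracles.

## Convolutional Sparse Models and Their Profiles

Let $\mathcal C\beta=(k_1\star\beta,\dots,k_m\star\beta)$. This matrix has $J=mN$ rows $c_j^T$, and $\|\mathcal C\|\le\zeta$ by Young's inequality. Unmarked vector norms are Euclidean.

**The Kernel Profile** For $1\le n\le N$, define

$$\chi_n=\min\Big\{\frac1{\sqrt n}\sum_{j=1}^J\|Q^Tc_j\|\ :\ Q\in\mathbb R^{N\times n},\ Q^TQ=I\Big\}, \tag{3}$$

and put $\chi_n=\infty$ for $n>N$. Thus $\chi_n$ measures the penalty of a typical unit vector in the least penalized $n$-dimensional subspace. The algorithm never computes it.

**The Order of a Kernel Bank** Fix finitely supported kernels on $\mathbb Z^d$, and let $\sigma(\omega)=(\sum_i|\hat k_i(\omega)|^2)^{1/2}$. We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on the kernels.

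The bank has order $0$ if $\sigma$ has no zero. It has order $q\ge1$ if its zero set $Z$ is finite, $\sigma(\omega)\gtrsim\operatorname{dist}(\omega,Z)^q$, and $\sigma(\omega)\lesssim|\omega-\omega_0|^q$ for some $\omega_0\in Z$. Every bank in dimension one has an order. The fused LASSO has order 0, ordinary and directional total variation (TV) have order 1, and the discrete Laplacian has order 2.

**Proposition 1** (Profile). *The sequence $\chi_n$ is nondecreasing. For a bank of order $q$, put $\nu=\max\{0,q/d-1/2\}$. Then*

$$\chi_n\lesssim\sqrt n\,(n/N)^\nu\qquad(1\le n\le N).$$

*The reverse bound holds once $n$ exceeds a constant depending on the kernels, with a loss of $\sqrt{\log 2N}$ if $2q=d$.*

## A Primal-Dual Localization Framework

### Preliminary

**Primal-Dual Gap** Given a starting point $\beta^{(0)}$ and $R,V>0$, let

$$\mathcal S=\{u:\ \|u-\beta^{(0)}\|\le R,\ \|\mathcal C(u-\beta^{(0)})\|_1\le V\}.$$

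The second condition adds no assumption, since it always holds with $V=MR$. For $\mu$ in the unit $\ell_\infty$ ball $\mathcal B_\infty$, put

$$D_{\mathcal S}(\mu)=\inf_{u\in\mathcal S}\{f(u)+g(u)+\langle\mathcal Cu,\mu\rangle\}.$$

We make this customary restriction because the unrestricted dual objective can be $-\infty$, for instance for underdetermined least squares with $g=0$. If $\mathcal S$ contains a minimizer, the gap $P(\beta)-D_{\mathcal S}(\mu)$ bounds the true error $P(\beta)-\min P$. As in (2), the radius of the whole dual ball enters through $M$.

**Complexity Index** With $V/0=\infty$ and $V/\infty=0$, define

$$\rho_n=\min\Big\{R,\frac V{\chi_n}\Big\},\qquad \mathcal E_n=\frac{L\rho_n^2}{n^2}+\frac{M\rho_n}{n},\qquad n_\varepsilon=\min\{n\ge1:\mathcal E_n\le\varepsilon\}. \tag{4}$$

Note that $n_\varepsilon\le N+1$, and that replacing $\rho_n$ by $R$ gives (2).

### The Algorithm

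**Dual and Primal Updates** Given a point $y$ and a smoothing level $\gamma>0$ (Nesterov 2005), set $L_\gamma=L+M^2/(2\gamma)$. One **iteration** computes

$$\mu=\Pi_{\mathcal B_\infty}\Big(\frac J{2\gamma}\mathcal Cy\Big),\quad \beta^+=\mathbf{prox}_{g/L_\gamma}\Big(y-\frac{\nabla f(y)+\mathcal C^T\mu}{L_\gamma}\Big),\quad G=L_\gamma(y-\beta^+), \tag{5}$$

together with $f(y)$, $f(\beta^+)$ and $g(\beta^+)$. Progress is measured by $P_\gamma=f+g+h_\gamma$, where

$$h_\gamma(\beta)=\max_{\mu\in\mathcal B_\infty}\Big\{\langle\mathcal C\beta,\mu\rangle-\frac\gamma J\|\mu\|^2\Big\}.$$

Then $P-\gamma\le P_\gamma\le P$, and $f+h_\gamma$ is $L_\gamma$-smooth.

**The Localizer** An iteration either decreases $P_\gamma$ or yields a deep cut, a dichotomy also used by Martínez-Rubio et al. (2026). We pass the cuts to a penalized version of the inscribed ellipsoid method (Tarasov, Khachiyan, and Erlikh 1988), in which volume is measured only along the cuts received so far.

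The localizer has integer parameters $b\ge1$, $\ell\ge2$ and radii $\Lambda,\Gamma>0$. Put

$$\theta=\frac1\ell,\qquad p=1+\theta,\qquad K=\frac{\theta b}{50\Gamma}\,\mathcal C,\qquad \delta=\frac{\theta b}{50\Lambda^2}.$$

Its first center is $x_0=0$. After receiving unit vectors $A_t=[a_1,\dots,a_t]$, it minimizes

$$\Phi_t(x,U,B)=\frac1p\sum_jw_j^p+\frac\delta2\|[x,U]\|_F^2+\frac12\|B-A_t^TU\|_F^2-\frac12\log\det BB^T-\frac t2 \tag{6}$$

over $x\in\mathbb R^N$, $U\in\mathbb R^{N\times t}$ and symmetric positive definite $B\in\mathbb R^{t\times t}$, subject to

$$\|[x,U]\|_F\le\Lambda,\qquad \|B_i\|\le\langle a_i,x_{i-1}-x\rangle\quad(1\le i\le t). \tag{7}$$

Here $B_i$ is row $i$ of $B$, and $w_j$ is the norm of row $j$ of $K[x,U]$. This program is convex and involves neither $f$ nor $g$. The new center $x_t$ is the $x$-part of any feasible point whose value is within $\theta/100$ of the infimum.

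---

**Algorithm 1** Primal-Dual Localization

**Input:** $L$, the kernels and $\beta^{(0)}$.

**Run**$(b,\ell,\hat R,\hat V)$: Apply (5) with $y=\beta^{(0)}$, $\gamma=2^{3\ell}$, and set $\beta=\beta^+$. For $\gamma=2^{3\ell},2^{3\ell-1},\dots,2^{-3\ell}$, perform the following stage.

1. Set $r=\sqrt{2b\gamma/L_\gamma}$. Start a new localizer with $\Lambda=\hat R/r$ and $\Gamma=\hat V/r$.
2. Repeat $5b$ times, ending the stage early if (7) becomes infeasible:
   - With $x$ the current center, set $z=\beta^{(0)}+rx$. Apply (5) at $y=(1-1/b)\beta+z/b$.
   - If $P_\gamma(\beta^+)\le P_\gamma(\beta)-\gamma/b$, accept the step and set $\beta=\beta^+$.
   - Otherwise, if $G\neq0$, send $G/\|G\|$ to the localizer.

**Iterate:** For $i=4,5,\dots$, each $\ell\in\{2,4,8,\dots\}$ with $\ell^4\le2^i$, and all $\hat R,\hat V\in\{2^{-\ell},2^{-\ell+1},\dots,2^\ell\}$, call Run$(2^i/\ell^4,\ell,\hat R,\hat V)$.

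**Output:** After $T$ iterations, $\beta^{(T)}$ is the point $\beta^+$ with the smallest value of $P$ so far.

---

### Upper and Lower Complexity Bounds

The following bound holds for all $R,V,\varepsilon$ simultaneously. None of them is given to the algorithm.

**Theorem 1** (Non-ergodic Rate). *There is an absolute constant $C$ with the following property. Let $R,V,\varepsilon>0$ and*

$$\ell_0=\log_2(2+mN+L+M+R+R^{-1}+V+V^{-1}+\varepsilon+\varepsilon^{-1}).$$

*For every $T\ge C\ell_0^8\,n_\varepsilon$, some convex combination $\bar\mu$ of the first $T$ dual iterates of Algorithm 1 satisfies*

$$P(\beta^{(T)})-D_{\mathcal S}(\bar\mu)\le\varepsilon.$$

*In particular, $P(\beta^{(T)})-\min P\le\varepsilon$ if $\mathcal S$ contains a minimizer.*

The proof uses only $\|\mathcal C\|\le\zeta$, so it also covers other boundary conditions and general dictionaries.

For the converse, a *query* at $(y,\tau)$ returns $f(y)$, $\nabla f(y)$, $g(y)$ and $\mathbf{prox}_{\tau g}(y)$. One iteration (5) takes three queries. A competing method may know the kernels and $L,R,V,\varepsilon$, and may compute without limit.

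**Theorem 2** (Optimality). *Fix finitely supported kernels on $\mathbb Z^d$, not all zero, and let $\beta^{(0)}=0$. There is a constant $C'$, depending only on the kernels, such that the following holds for every grid size and all $L\ge0$ and $R,V,\varepsilon>0$. If a deterministic method makes at most $T$ queries and*

$$C'(T+1)\log(2N)<n_\varepsilon,$$

*then on some instance of (1) with a minimizer in $\mathcal S$, its output $\hat\beta$ has $P(\hat\beta)-\min P>\varepsilon$.*

So $n_\varepsilon$ is the oracle complexity of (1) up to logarithms. Substituting Proposition 1 into (4) makes it explicit.

**Corollary 1** (Explicit Rates). *For a bank of order $q$, up to a logarithmic factor when $2q=d$,*

$$n_\varepsilon\asymp1+\min\Big\{N,\ \ R\sqrt{\frac L\varepsilon}+\frac{MR}\varepsilon,\ \ \Big(\frac{LV^2N^{2\nu}}\varepsilon\Big)^{\frac1{3+2\nu}}+\Big(\frac{MVN^\nu}\varepsilon\Big)^{\frac2{3+2\nu}}\Big\}.$$

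All proofs are in the supplementary material below.

## Consequences for Specific Models

Table 1 lists the term that replaces $MR/\varepsilon$ in (2).

Table 1: The non-smooth term, up to logarithms

| Model | $\nu$ | Term |
|---|---|---|
| Fused LASSO; 2D TV; directional TV | $0$ | $(MV/\varepsilon)^{2/3}$ |
| 1D TV; 2D second-order TV | $1/2$ | $(MV\sqrt N/\varepsilon)^{1/2}$ |
| 1D second-order TV | $3/2$ | $(MVN^{3/2}/\varepsilon)^{1/3}$ |

### Fused LASSO

If $\beta^{(0)}=0$ and a solution has $S$ nonzero entries, we can take $V\lesssim\sqrt S R$. The non-smooth term becomes $S^{1/3}(MR/\varepsilon)^{2/3}$. Up to logarithms, this improves on $MR/\varepsilon$ as soon as the latter exceeds $S$.

### Total Variation with a Nuclear Norm

Take unit TV weights, $L=1$ and any $g$, such as the nuclear norm used by Xu and Huang. A bounded piecewise constant image with total edge length $\mathcal O(\sqrt N)$ has $R,V,M=\mathcal O(\sqrt N)$. At accuracy $\varepsilon=\epsilon\sqrt N$ with $\epsilon\le1$, bound (2) is $\mathcal O(N^{1/2}/\epsilon)$. Algorithm 1 needs $\tilde{\mathcal O}(N^{1/3}/\epsilon^{2/3})$ iterations.

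### Discussion

Our bounds count iterations. Each cut also requires solving (6), which takes polynomial time but costs far more than a convolution, so we claim no practical speed-up. The algorithm uses function values, and its guarantee concerns the gap rather than convergence of the iterates. The logarithmic factors have not been optimized.

## Conclusion

The kernel profile determines the oracle complexity of convolutional sparse learning, and one hyperparameter-free algorithm nearly attains it for every finitely supported bank. For the standard models this lowers the exponent of $1/\varepsilon$ below one. We leave open whether nearly linear work per iteration suffices.

## Supplementary Material

Auxiliary notation is local to each part.

### A. Proof of Proposition 1

Delete a uniformly random column from a minimizer in (3) for $n+1$. By Jensen's inequality, the expected value of each new $\|Q^Tc_j\|$ is at most $\sqrt{n/(n+1)}$ times the old one. Hence $\chi_n\le\chi_{n+1}$.

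Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $\mathcal C$. They are the values of $\sigma$ at the grid frequencies.

**Upper Bound** Coordinate vectors give $\chi_n\lesssim\sqrt n$. The lowest $n$ right singular vectors give $\chi_n\le\sqrt J\sigma_n$, by Cauchy–Schwarz. For $q\geq1$, at least $n$ grid frequencies lie within $\mathcal O((n/N)^{1/d})$ of $\omega_0$, so $\sigma_n\lesssim(n/N)^{q/d}$. The smaller of the two bounds is the claim.

**Lower Bound** We estimate the columns of a truncated pseudoinverse, as is done in statistics (Hütter and Rigollet 2016; Wang et al. 2016). For $q\ge1$, the number of grid frequencies within distance $t$ of $Z$ is $\lesssim(1+ts)^d$. Thus $\sigma_i\gtrsim(i/N)^{q/d}$ for $i$ above a constant. This also holds for $q=0$.

Let $\Pi$ project onto the Fourier modes of index $i>n/2$, and put $X=\Pi\mathcal C^\dagger$. For $n$ above a constant, $X\mathcal C=\Pi$. By Parseval's identity, each column of $X$ has squared norm at most $\kappa^2:=N^{-1}\sum_{i>n/2}\sigma_i^{-2}$. Every $Q$ in (3) therefore satisfies

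$$n/2\le\operatorname{tr}(Q^T\Pi Q)=\operatorname{tr}(Q^TX\mathcal CQ)\le\kappa\sum_j\|Q^Tc_j\|.$$

So $\chi_n\ge\sqrt n/(2\kappa)$. Summing gives $\kappa^2\lesssim(N/n)^{2\nu}$, with an extra factor $\log2N$ if $2q=d$. ∎

### B. Analysis of the Localizer

**Lemma 1.** *Let $b$ be a power of two and $n\ge1$ an integer. Assume $b,J\le2^\ell$, $\Lambda\le2^{5\ell}$ and $b\ge250n\ell^2$. Suppose some $v$ satisfies $\|v\|\le\Lambda$, $\|\mathcal Cv\|_1\le\Gamma$ and*

$$\langle a_t,x_{t-1}-v\rangle\ge1\qquad(1\le t\le b).$$

*Then $b\le C_1\ell^7\min\{\Lambda,\Gamma/\chi_n\}^2$ for an absolute constant $C_1$.*

We use the two-point inequality (Bonami 1970; Beckner 1975). For real $X,Y$ and $p=1+\theta\in[1,2]$,

$$(|X|^2+\theta|Y|^2)^{p/2}\le\tfrac12(|X+Y|^p+|X-Y|^p). \tag{8}$$

It extends to Euclidean vectors. Indeed, the numbers $\alpha_\pm=\frac12(\|X+Y\|\pm\|X-Y\|)$ satisfy $\alpha_+\ge\|X\|$ and $\alpha_+^2+\alpha_-^2=\|X\|^2+\|Y\|^2$. Hence $\|X\|^2+\theta\|Y\|^2\le\alpha_+^2+\theta\alpha_-^2$, and the scalar case applies to $\alpha_\pm$.

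*Proof of Lemma 1.* Call $(x,U,B)$ a *state of level $t$* if $B$ has $t$ linearly independent rows and $U,B$ have the same, arbitrary, number of columns. Formulas (6) and (7) make sense for all states. They are unchanged if we append zero columns or *rotate*, that is, multiply $U$ and $B$ on the right by one orthogonal matrix.

Allowing all states does not lower the infimum. The matrix $B^T(BB^T)^{-1/2}$ has orthonormal columns. Multiplying $U$ and $B$ on the right by it makes $B$ symmetric positive definite, preserves $BB^T$, and increases none of the norms in (6) or (7).

Let $Z_t$ be the state chosen by the localizer and $\phi_t=\Phi_t(Z_t)$, with $Z_0=0$ and $\phi_0=0$. Put $\eta=\theta/100$. Then

$$\Phi_t(Z)\ge\phi_t-\eta\quad\text{for every feasible state $Z$ of level }t. \tag{9}$$

The state $(v,0,I)$ is feasible at every level up to $b$. Since $b^\theta\le2$,

$$\phi_b\le(\theta b/50)^p+\theta b/100+\eta\le0.06\,\theta b. \tag{10}$$

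**Step 1: the weights have a small common envelope.** Let $\xi_t=(w_j(Z_t)^{p/2})_j$. For $0\le t<t'\le b$, keep only the first $t$ rows of $B$ in $Z_{t'}$. This gives a feasible state $Z'$ of level $t$ with the same weights $w_j$. Each deleted row has norm at most $2\Lambda$ by (7), so the Hadamard–Fischer inequality gives

$$\Phi_t(Z')\le\phi_{t'}+(t'-t)(\log2\Lambda+\tfrac12).$$

Pad and rotate $Z_t$ and $Z'$ so that each matrix $B$ is a symmetric positive definite block followed by zero columns. Their midpoint is feasible. Its weights are at most the averages of their weights, and the other terms of (6) are convex along the segment. For $w\ge w'\ge0$ with $w>0$,

$$\frac1p\Big[\frac{w^p+w'^p}2-\Big(\frac{w+w'}2\Big)^p\Big]\ge\frac\theta8w^{p-2}(w-w')^2\ge\frac\theta8(w^{p/2}-w'^{p/2})^2.$$

The first inequality bounds the second derivative on $[w',w]$. The second uses $(w'/w)^{p/2}\ge w'/w$. Applying (9) to the midpoint gives

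$$\|\xi_{t'}-\xi_t\|^2\le4\ell(\psi_{t'}-\psi_t),\qquad\psi_t:=\phi_t+5\ell t. \tag{11}$$

We now use the Rademacher–Menshov argument. Every interval $[0,t]$ with $t\le b$ is a union of at most $\ell+1$ non-overlapping dyadic subintervals of $[0,b]$. As $\xi_0=0$,

$$\max_{t\le b}\xi_{t,j}^2\le(\ell+1)\sum_{[t,t']\text{ dyadic}}(\xi_{t',j}-\xi_{t,j})^2.$$

Sum over $j$. By (11), each of the at most $\ell+1$ scales contributes at most $4\ell\psi_b\le24\ell^2b$. Hence $\sum_j\max_tw_j(Z_t)^p\le54\ell^4b$.

Define $\bar w_j=\max\{1/J,\max_{t\le b}w_j(Z_t)\}$. Since $\bar w_j^{2-p}\le J^{2\theta}\bar w_j^p\le4\bar w_j^p$,

$$W:=\sum_j\bar w_j^{2-p}\le220\,\ell^4b. \tag{12}$$

For the analysis only, put

$$H_t=\delta I+K^T\operatorname{diag}(\bar w_j^{p-2})K+A_tA_t^T.$$

**Step 2: merging consecutive states gains volume.** Fix $1\le t\le b$. Extend $Z_{t-1}$ to level $t$ by replacing $U$ and $B$ with

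$$[U,0]\quad\text{and}\quad\begin{bmatrix}B&0\\a_t^TU&1\end{bmatrix}.$$

Call the result $(x,U,B)$. It has $x=x_{t-1}$ and value $\phi_{t-1}$, and it satisfies (7) except for cut $t$.

Write $Z_t=(x',U',B')$. By polar decomposition, we may rotate the first state so that $S=B'^{-1}B$ is symmetric positive definite. Let $\bar x,\bar U,\bar B$ be the averages of the two states, and put

$$e=\frac{x-x'}2,\qquad\Delta=\frac{B-B'}2,\qquad Y=\big(I-\theta(S-I)^2(S+I)^{-2}\big)^{1/2}.$$

Define $\tilde Z=(\bar x,\tilde U,\tilde B)$ by $\tilde U=[\bar UY,\sqrt\theta\,e]$ and $\tilde B=[\bar BY,\sqrt\theta\,A_t^Te]$. Then

$$\tilde B\tilde B^T=\bar B\bar B^T-\theta\Delta\Delta^T+\theta A_t^Tee^TA_t. \tag{13}$$

*Penalties.* Since $\|Y\|\le1$, applying (8) row by row gives $\tilde w_j^p\le\frac12(w_j^p+w_j'^p)$. In particular $\tilde w_j\le\bar w_j$. By the parallelogram law, each squared Frobenius norm in (6) is also at most its average over the two states. So $\tilde Z$ satisfies the ball constraint.

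*Old cuts.* For $i<t$, let $\alpha=\langle a_i,x_{i-1}-x\rangle$ and $\alpha'=\langle a_i,x_{i-1}-x'\rangle$. By (13) and (7),

$$\|\tilde B_i\|^2=(1-\theta)\|\bar B_i\|^2+\theta\langle B_i,B_i'\rangle+\theta\frac{(\alpha-\alpha')^2}4\le\Big(\frac{\alpha+\alpha'}2\Big)^2.$$

So $\tilde Z$ satisfies cut $i$.

*Volume.* Put $y=B'^{-1}A_t^Te$. Cut $t$ for $Z_t$ reads $\|B'_t\|\le2\langle B'_t,y\rangle$, so $\|y\|\ge1/2$. Equation (13) can be rewritten as

$$\tilde B\tilde B^T=B'S^{1/2}(I+F)S^{1/2}B'^T,\qquad F=\frac{1-\theta}4(S-I)^2S^{-1}+\theta S^{-1/2}yy^TS^{-1/2}\succeq0.$$

Let $\lambda$ be the largest eigenvalue of $S$. As $\theta\le1/2$,

$$\operatorname{tr}F\ge\frac\theta4\cdot\frac{(\lambda-1)^2+1}\lambda\ge\frac\theta5.$$

Thus $\det\tilde B\tilde B^T\ge|\det B||\det B'|(1+\theta/5)$. Altogether,

$$\Phi_t(\tilde Z)\le\tfrac12(\phi_{t-1}+\phi_t)-\tfrac12\log(1+\theta/5). \tag{14}$$

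**Step 3: returning to level $t-1$.** Rotate $\tilde Z$ so that $\tilde B$ is lower triangular with positive diagonal, followed by a zero column. Let $\tau=\tilde B_{tt}$, and let $u$ be column $t$ of $\tilde U$. Delete column $t$ of both matrices and row $t$ of $\tilde B$. The result $Z^-$ is feasible at level $t-1$.

The function $z\mapsto z^{p/2}/p$ has derivative at least $\bar w_j^{p-2}/2$ on $(0,\bar w_j^2]$. Therefore

$$\Phi_t(\tilde Z)-\Phi_{t-1}(Z^-)\ge\tfrac12u^TH_{t-1}u+\tfrac12(\tau-a_t^Tu)^2-\log\tau-\tfrac12.$$

Put $\kappa_t=1+a_t^TH_{t-1}^{-1}a_t=\det H_t/\det H_{t-1}$. By Cauchy–Schwarz, the right side is at least

$$\frac{\tau^2}{2\kappa_t}-\log\tau-\frac12\ge-\frac12\log\kappa_t.$$

Combining this with (9) and (14) gives

$$\phi_t-\phi_{t-1}\ge\log(1+\theta/5)-2\eta-\log\kappa_t\ge0.15\,\theta-\log\kappa_t.$$

The determinants telescope, as for the second-order perceptron (Cesa-Bianchi, Conconi, and Gentile 2005). With (10),

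$$0.09\,\theta b\le\log\det(I+A_b^TH_0^{-1}A_b). \tag{15}$$

**Step 4: the profile bounds the determinant.** Let $\lambda_n$ be the $n$-th smallest eigenvalue of $H_0$, with $\lambda_n=\infty$ if $n>N$. Then $H_0^{-1}\preceq\delta^{-1}\Pi+\lambda_n^{-1}I$ for a projector $\Pi$ of rank at most $n$.

For positive semidefinite $X,X'$ we have $\log\det(I+X+X')\le\log\det(I+X)+\operatorname{tr}X'$. So the right side of (15) is at most

$$n\log(1+b/\delta)+b/\lambda_n\le10n\ell+b/\lambda_n\le0.04\,\theta b+b/\lambda_n.$$

It follows that $\lambda_n\le20\ell$, and in particular $n\le N$. Since $\delta\le\lambda_n$, we obtain $b\le1000\ell^2\Lambda^2$.

Finally, let $Q$ consist of the lowest $n$ orthonormal eigenvectors of $H_0$. By (3) and Cauchy–Schwarz,

$$n\Big(\frac{\theta b\chi_n}{50\Gamma}\Big)^2\le\Big(\sum_j\|(KQ)_j\|\Big)^2\le W\sum_j\bar w_j^{p-2}\|(KQ)_j\|^2\le Wn\lambda_n.$$

With (12), this gives $b\chi_n^2\le C_1\ell^7\Gamma^2$. ∎

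### C. Proof of Theorem 1

**Affine Minorants** In (5), the vector $G-\nabla f(y)-\mathcal C^T\mu$ is a subgradient of $g$ at $\beta^+$. Let $\pi$ be the sum of the corresponding tangent of $g$ and the tangent of $f+h_\gamma$ at $y$. Then $\pi$ is affine with gradient $G$, and

$$\pi\le P_\gamma,\qquad\pi(u)\le f(u)+g(u)+\langle\mathcal Cu,\mu\rangle. \tag{16}$$

Smoothness of $f+h_\gamma$ gives

$$P_\gamma(\beta^+)\le\pi(\beta^+)+\frac{L_\gamma}2\|\beta^+-y\|^2=\pi(y)-\frac{\|G\|^2}{2L_\gamma}. \tag{17}$$

Let $\pi_t$ and $\mu_t$ belong to iteration $t$. Put $\underline P=\min_{u\in\mathcal S}\max_{t\le T}\pi_t(u)$, and fix a minimizer $u$. By the minimax theorem, $\underline P=\min_{\mathcal S}\sum_t\alpha_t\pi_t$ for some probability vector $\alpha$. With $\bar\mu=\sum_t\alpha_t\mu_t$, (16) gives $\underline P\le D_{\mathcal S}(\bar\mu)$. It remains to prove $P(\beta^{(T)})\le\underline P+\varepsilon$.

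**A Suitable Run** Let $n=n_\varepsilon$. Choose powers of two

$$\ell\in[C_3\ell_0,2C_3\ell_0),\quad b\in[C_2n\ell^4,2C_2n\ell^4),\quad\hat R\in[R,2R),\quad\hat V\in[V,2V).$$

Here the absolute constant $C_2\ge250$ satisfies $C_2^2>48C_1$. The absolute constant $C_3\ge2$ is large enough that $b\le2^\ell$, which is possible because $n\le N+1$.

The runs with a given pair $(b,\ell)$ take $\mathcal O(b\ell^3)$ iterations in total. Round $i$ of the outer loop therefore takes $\sum_\ell\mathcal O(2^i/\ell)=\mathcal O(2^i)$ iterations. The chosen run occurs when $2^i=b\ell^4$, so it ends within $\mathcal O(n\ell_0^8)$ iterations. This is at most $T$ if $C$ is large.

In this run $L,M,\hat R\le2^\ell$ and $\gamma\ge2^{-3\ell}$. Hence $r^{-2}\le2^{8\ell}$ and $\Lambda\le2^{5\ell}$. After its first iteration, where $\gamma=2^{3\ell}$, (17) gives

$$P(\beta)\le\gamma+\pi(u)+R\|G\|-\frac{\|G\|^2}{2L_\gamma}\le\underline P+\gamma+\frac{L_\gamma R^2}2\le\underline P+2\gamma.$$

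**One Stage** We claim that a stage with $\gamma\ge\varepsilon/6$ which starts with $P(\beta)\le\underline P+6\gamma$ ends with $P(\beta)\le\underline P+3\gamma$.

Suppose not. Since $P_\gamma(\beta)$ never increases during the stage, it stays above $\underline P+2\gamma$. Thus fewer than $4b$ steps are accepted. At a rejected step, (16) and (17) give

$$P_\gamma(\beta)-\frac\gamma b<\Big(1-\frac1b\Big)P_\gamma(\beta)+\frac{\underline P+\langle G,z-u\rangle}b-\frac{\|G\|^2}{2L_\gamma}.$$

Rearranging,

$$\langle G,z-u\rangle>\gamma+\frac{b\|G\|^2}{2L_\gamma}\ge r\|G\|.$$

So $G\ne0$, and the cut satisfies the hypothesis of Lemma 1 with $v=(u-\beta^{(0)})/r$. The point $(v,0,I)$ keeps (7) feasible, so the stage does not end early and makes at least $b$ cuts. Lemma 1 yields

$$0<br^2\le4C_1\ell^7\rho_n^2.$$

On the other hand, $\mathcal E_n\le\varepsilon\le6\gamma$ implies

$$\frac{\rho_n^2L_\gamma}\gamma=\frac{L\rho_n^2}\gamma+\frac{M^2\rho_n^2}{2\gamma^2}\le24n^2.$$

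Therefore $br^2=2b^2\gamma/L_\gamma\ge C_2^2\ell^8\rho_n^2/12$. This contradicts the choice of $C_2$ and proves the claim.

By induction, the claim applies to every stage down to the one with $\gamma\in(\varepsilon/6,\varepsilon/3]$. That stage ends with $P(\beta)\le\underline P+\varepsilon$. Since $\beta$ is one of the points $\beta^+$, we have $P(\beta^{(T)})\le P(\beta)$. ∎

**Arithmetic Cost** The proof needs (6) to be solved accurately only in the chosen run, and only while all cuts are valid for $v$. In that case $\Lambda\ge\|v\|\ge1$, and the feasible set contains the ball of radius $1/8$ around $((1-\frac1{4\Lambda})v,0,I/2)$. The feasible set has diameter $2^{\mathcal O(\ell)}$. The objective is at most $2^{\mathcal O(\ell)}$ on this ball and at least $-5\ell t$ on the feasible set.

The ellipsoid method therefore reaches accuracy $\theta/100$ in a number of real operations polynomial in $J,b,\ell$. One may impose this budget on every call and end the stage if no feasible point is found.

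### D. Proof of Theorem 2

We use a resisting oracle (Nemirovski and Yudin 1983) with chain instances; see (Woodworth and Srebro 2016) for chains against proximal oracles. The main task is to place the chain in a region where the given penalty is linear.

Put $n=T+1$ and $\kappa^2=2\log(8J)$, and assume $k_1\ne0$. For now, suppose that $n/N$ is below a small constant depending on the kernels.

**Step 1: two orthogonal subspaces.** Take the rows of $\mathcal C$ that belong to $k_1$ and sit on a subgrid of large constant spacing. Their supports are disjoint, and every row of $\mathcal C$ overlaps at most one of them. Split them into four classes, each of size $\gtrsim N$.

Let $Q$ attain $\chi_{4n}$. The four classes span orthogonal subspaces, so one class $\mathcal J$ satisfies $\|(I-\Pi)Q\|_F^2\le n$, where $\Pi$ projects onto $\{c_j:j\in\mathcal J\}^\perp$. Hence $\Pi Q$ has at least $2n$ singular values of size at least $1/\sqrt2$. Let $E$ be the span of $2n$ corresponding left singular vectors. Writing $\Pi_E$ for the projector onto $E$, we have

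$$e_j:=\|\Pi_Ec_j\|\le\sqrt2\,\|Q^T\Pi c_j\|.$$

Each $\Pi c_j$ is $c_j$ minus a bounded multiple of at most one row from $\mathcal J$, and each such row is used boundedly often. Consequently

$$\sum_je_j\lesssim\sqrt n\,\chi_{4n},\qquad\sum_je_j^2=\|\mathcal C\Pi_E\|_F^2\le2n\zeta^2. \tag{18}$$

Up to translation, the vectors $\Pi c_j$ come from a finite list depending only on the kernels. So those that are nonzero have norm $\gtrsim1$ and satisfy $\|\mathcal C\Pi c_j\|_1\lesssim1$.

Next choose $2n$ disjoint groups of $\lfloor|\mathcal J|/(2n)\rfloor$ rows from $\mathcal J$. Let $F$ be spanned by the $2n$ group sums. Then $F\perp E$, and $\|\Pi_Fc_j\|\lesssim\sqrt{n/N}$ for $j\in\mathcal J$.

**Step 2: fixing the signs of the filter responses.** This is the sign argument of Bang (1951). Let $r>0$. For $e_j>0$, put $z_j=\kappa re_j\Pi c_j/\|\Pi c_j\|^2$. Choose signs $\mu_j^*$ that maximize the norm of

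$$\beta_c=\sum_{j:\,e_j>0}\mu_j^*z_j.$$

Flipping one sign cannot increase this norm, so $\mu_j^*\langle z_j,\beta_c\rangle\ge\|z_j\|^2$. Since $\Pi\beta_c=\beta_c$, this says

$$\mu_j^*\langle c_j,\beta_c\rangle\ge\kappa re_j. \tag{19}$$

For $e_j=0$, put $\mu_j^*=\operatorname{sign}\langle c_j,\beta_c\rangle$, with $\operatorname{sign}0=0$. Then $\mu^*$ vanishes on $\mathcal J$, and

$$\Omega(\beta):=\|\mathcal C\beta\|_1-\langle\mu^*,\mathcal C\beta\rangle\ge\sum_{j\in\mathcal J}|\langle c_j,\beta\rangle|\ge0. \tag{20}$$

**Step 3: two instances.** Let $v_1,\dots,v_n\in E$ and $w_1,\dots,w_n\in F$ be orthonormal, to be chosen below.

*Instance I.* Take $g=0$ and

$$f(\beta)=-\langle\mu^*,\mathcal C\beta\rangle+\frac L8\sum_{t=1}^n(\xi_t-\xi_{t-1})^2,\qquad\xi_0=r,\quad\xi_t=\langle v_t,\beta-\beta_c\rangle.$$

This function is convex and $L$-smooth.

*Instance II.* Take $f(\beta)=-\langle\mu^*,\mathcal C\beta\rangle$. Let $g$ be the indicator function of the affine set

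$$\langle b_1,\beta-\beta_c\rangle=r,\qquad\langle b_t,\beta-\beta_c\rangle=0\quad(2\le t\le n),$$

where $b_1=v_1+w_1$ and $b_t=v_t+w_t-v_{t-1}+w_{t-1}$. The vectors $b_t$ are mutually orthogonal.

We choose the vectors separately for each instance. We may assume that the method makes exactly $T$ queries. Let $y_1,\dots,y_T$ be the query points and $y_n=\hat\beta$ the output. Once $y_t$ is known, choose unit vectors $v_t\in E$ and $w_t\in F$ orthogonal to their predecessors and to $y_1-\beta_c,\dots,y_t-\beta_c$. This is possible because $E$ and $F$ have dimension $2n$.

The answer to query $t$ then depends only on the vectors of index at most $t$. In Instance I, this holds because $\xi_i=0$ at $y_t$ for $i\ge t$. In Instance II, the proximal operator is a projection, and $y_t$ already satisfies all the mutually orthogonal equations of index greater than $t$. So the construction is consistent.

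Before answering query $t$ (and also for $t=n$), multiply $v_t$ and $w_t$ by a fresh random sign. Put $\bar v=\sum_tv_t$ and $\bar w=\sum_tw_t$. For all $j$ and $\lambda$, the process

$$\exp\sum_{i\le t}\big(\lambda\langle c_j,v_i\rangle-\lambda^2\langle c_j,v_i\rangle^2/2\big)$$

is a supermartingale, and $\sum_i\langle c_j,v_i\rangle^2\le e_j^2$. Hence $|\langle c_j,\bar v\rangle|>\kappa e_j$ has probability at most $2e^{-\kappa^2/2}$. The same argument applies to $\bar w$. Since $4Je^{-\kappa^2/2}<1$, some choice of signs gives

$$|\langle c_j,\bar v\rangle|\le\kappa e_j,\qquad|\langle c_j,\bar w\rangle|\le\kappa\|\Pi_Fc_j\|\qquad\text{for all }j. \tag{21}$$

Fix such a choice.

**Step 4: the minimizer.** Let $\beta^*=\beta_c+r\bar v$. By (19) and (21), $\Omega(\beta^*)=0$. In both instances it follows that $P(\beta^*)=0=\min P$.

We can write $\beta_c=\Pi\mathcal C^T\alpha$ with $|\alpha_j|\lesssim\kappa re_j$. So (18) and (21) give

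$$\|\beta^*\|\lesssim\kappa r\sqrt n,\qquad\|\mathcal C\beta^*\|_1\lesssim\kappa r\sqrt n\,\chi_{4n}.$$

Thus $\beta^*\in\mathcal S$ if, from the start, we take $r=c\rho_{4n}/(\kappa\sqrt n)$ with a small constant $c>0$ depending on the kernels.

**Step 5: the error.** In Instance I, the output has $\xi_n=0$. By Cauchy–Schwarz,

$$P(\hat\beta)\ge\frac{Lr^2}{8n}\gtrsim\frac{L\rho_{4n}^2}{\kappa^2n^2}.$$

In Instance II, we may assume that $\hat\beta$ is feasible. Sum its $n$ equations, using $v_n,w_n\perp\hat\beta-\beta_c$ and $\beta_c\perp F$. This gives $r=2\langle\bar w,\hat\beta\rangle$. Expand $\bar w$ in the orthogonal rows indexed by $\mathcal J$. By (20) and (21),

$$\frac r2=\sum_{j\in\mathcal J}\frac{\langle c_j,\bar w\rangle\langle c_j,\hat\beta\rangle}{\|c_j\|^2}\lesssim\kappa\sqrt{n/N}\;P(\hat\beta).$$

Since $M\asymp\sqrt N$, we obtain $P(\hat\beta)\gtrsim M\rho_{4n}/(\kappa^2n)$.

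One of the two instances therefore has error at least $\mathcal E_{4n}/a$, where $a=\lceil C_4\log2N\rceil$ and $C_4$ depends only on the kernels. As $\rho_n$ is nonincreasing, $\mathcal E_{4n}/a\ge\mathcal E_{4na}$.

For large $C'$, the hypothesis of the theorem gives $4na<n_\varepsilon$, so $\mathcal E_{4na}>\varepsilon$. Because $n_\varepsilon\le N+1$, the same hypothesis also gives the smallness of $n/N$ assumed at the start. ∎
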